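# The exact minimax recovery error of deterministic proximal augmented Lagrangian methods for strongly convex programming and its application in compressive sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Liu accelerated the proximal augmented Lagrangian method by letting its penalty parameter grow, applied it to compressive sensing, and asked for a fast proximal method with a constant penalty. For $1/\mu$-strongly convex objectives, we determine how close to the solution a deterministic method can get with $t$ subproblems. The proximal matrices are prescribed, possibly indefinite, combinations of $I$ and $A^\top A$. If the constraint matrix $A$ has orthonormal rows, and its rank and nullity are at least $3t+2$, the squared minimax error equals the value of a second-order cone program, and an explicit method attains it. With constant parameters this method has rate $\mathcal O(1/t^2)$, and a nonnegative proximal weight is asymptotically free of cost exactly when it is at most $3/\mu$. For the $\ell_1$–$\ell_2$ sensing model with orthonormal rows, the best dimension-free deterministic bound of the form $C\mu\|\lambda^*\|$ after $2t$ matrix-vector products has $C=1/(2t+1)$, where $\lambda^*$ is an optimal multiplier. By contrast, with the subproblem parameters of their experiments, the error of Sun and Liu's method can decay as slowly as $t^{-1/1000}$.

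**MSC:** 90C25; 90C60

**Keywords:** proximal augmented Lagrangian method; strongly convex programming; lower complexity bound; compressive sensing

## 1 Introduction

Let $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$, scaled so that $\|A\|\le1$. We study the problem

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal R^n\},\tag{1}$$

where $f$ is closed, proper and $1/\mu$-strongly convex. The main example is the compressive sensing model

$$\min_x\ \|x\|_1+\frac1{2\mu}\|x\|^2\quad\text{s.t. }Ax=b,\tag{2}$$

in which $A$ often has orthonormal rows. The quality of a point $x$ is measured by its recovery error $\|x-x^*\|$.

An iteration of the proximal augmented Lagrangian method (ALM) minimizes

$$f(y)+\langle\lambda,Ay-b\rangle+\frac{\beta_0}2\|Ay-b\|^2+\frac12\|y-z\|_G^2 .$$

The usual choices of $G$, including indefinite ones [1, 2], have the form $G=\tau I-\tau'A^\top A$. The $k$th subproblem can then be written as

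$$y^k=\arg\min_y\Big\{f(y)+\frac12\|y\|_{H_k}^2-\langle q^k,y\rangle\Big\},\qquad H_k=\beta_kA^\top A+\rho_k(I-A^\top A),\tag{3}$$

with $\rho_k=\tau$ and $\beta_k=\beta_0+\tau-\tau'$. We call $\beta_k$ the effective penalty and $\rho_k$ the proximal weight. The classical ALM has $\rho_k=0$. The linearized ALM has $\beta_k=\rho_k$, and for Problem (2) its subproblem is a soft thresholding.

Sun and Liu [1] proposed an accelerated method of this type, PALM-IPR. They stated an $\mathcal O(1/t^2)$ bound for the gap

$$\operatorname{Gap}(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle\ \ge\ \frac1{2\mu}\|x-x^*\|^2\tag{4}$$

plus a multiple of $\|Ax-b\|^2$, and tested the method on Problem (2) with $AA^\top=I$. Its penalty tends to infinity, whereas the accelerated Bregman method [3] keeps the penalty fixed but has no proximal term. Their paper ends by asking for a method that combines a proximal term, a fast rate and a constant penalty.

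Several bounds of the form $C\mu\|\lambda^*\|/t$ are known for the recovery error. Accelerated dual gradient methods [4, 5] give $C=2$, and the method of Chambolle and Pock [6] approaches $C=1$. Chari et al. [7] treat the sum of two functions with known proximal maps, which covers (1) when $AA^\top=I$. They obtain the leading constant $1/2$ relative to a joint primal-dual initial distance, and show that it is optimal to leading order for that black-box class. Ouyang and Xu [8, Theorem 1] proved the lower bound $\sqrt5\mu\|A\|\|\lambda^*\|/(16(2t+5))$ for first-order methods. For linear equations, Chebyshev polynomials give the sharp theory [9]. These results concern gradient or linearized steps. They do not determine what a general schedule $(\beta_k,\rho_k)$ can achieve, or the exact complexity of Problem (2).

Exact minimax values are known for unconstrained smooth strongly convex minimization [10], and for unconstrained proximal minimization with prescribed step sizes [11, 12]. Here we obtain such values for Problems (1) and (2). All our lower bounds concern deterministic methods, in dimensions that grow with $t$.

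- For every schedule with $\beta_k,\rho_k>-1/\mu$, we give a method that guarantees an explicit error $\mathcal E_t$ (Theorem 3.1). If $AA^\top=I$ and $\min\{m,n-m\}\ge3t+2$, no method that accesses $f$ through (3) guarantees less (Theorem 3.2).
- For constant $\beta,\rho\ge0$ and $\|\lambda^*\|\le S$,
$$\mathcal E_t\sim\frac{\mu S}{t}\cdot\frac{\max\{2,\sqrt{1+\mu\rho}\}}{2\sqrt{1+\mu\beta}},$$
and the gap and the infeasibility can both be made $\mathcal O(1/t^2)$ (Corollary 3.1). This answers the question of [1] for strongly convex objectives and reveals a threshold at $\rho=3/\mu$.
- For Problem (2), $2t$ products with $A$ or $A^\top$ suffice for the error $\mu\|\lambda^*\|/(2t+1)$. The factor $1/(2t+1)$ is optimal for every $t$, even though the objective is known and the rows are orthonormal (Theorems 4.1 and 4.2).
- With the proximal matrices used in the experiments of [1], the rate stated there fails on a two-variable instance of (2) (Example 4.1).

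Our method uses momentum in the manner of Güler [13]. Unequal treatment of primal and dual momentum appears in [14, 15]. The lower bounds use resisting oracles [9], convex interpolation [16], and a minimax argument of the kind used to extend monotone sets [17].

Section 2 fixes the model. Section 3 presents the method, proves its optimality and evaluates its error. Section 4 treats compressive sensing, and Section 5 concludes.

## 2 Preliminaries

This section defines the problem class, the class of methods and the number $\mathcal E_t$. We write $\|x\|_G^2=x^\top Gx$ and

$$K=I-A^\top A,\qquad\tilde\beta_k=1+\mu\beta_k,\qquad\tilde\rho_k=1+\mu\rho_k .$$

Thus $0\preceq K\preceq I$. We always assume $\tilde\beta_k,\tilde\rho_k>0$, so that (3) has a unique solution.

**Definition 2.1** A pair $(x^*,\lambda^*)$ is a KKT point if $Ax^*=b$ and $-A^\top\lambda^*\in\partial f(x^*)$. For $R,S>0$, the class $\mathcal F(R,S)$ consists of the closed proper $1/\mu$-strongly convex functions that have a KKT point with $\|x^*-A^\top b\|\le R$ and $\|\lambda^*\|\le S$.

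**Definition 2.2** A *$t$-step method* is a deterministic procedure that knows $A,b,\mu,R,S$ and the schedule. For $k=1,\dots,t$, it chooses $q^k$ as any function of the earlier answers, and receives $y^k$ from (3) together with $f(y^k)$. It then outputs any point of $\mathcal R^n$.

No linear span condition is imposed, and computations with $A$ are unrestricted.

**Definition 2.3** Given nonnegative numbers $a,c$ and $\alpha_k,P_k,Q_k$ $(1\le k\le t)$, put $W_k=\sum_{j\le k}\alpha_j$ and $B_k=a+W_k$, with $W_0=0$. These weights are *admissible* if, for every $k$,

$$\alpha_k^2\le P_kQ_k,\tag{5}$$

$$P_k\le W_k,\qquad Q_k\le W_k,\qquad Q_k\le4c\tilde\beta_k,\qquad\tilde\rho_kP_k+\frac{Q_k}{\tilde\rho_k}\le2(B_k+B_{k-1}).\tag{6}$$

We define $\mathcal E_t\ge0$ by

$$\mathcal E_t^2=\min\Big\{\frac{aR^2+c\mu^2S^2}{B_t}\ \Big|\ \text{admissible weights with }B_t>0\Big\}.\tag{7}$$

By homogeneity we may impose $B_t=1$, which turns (7) into a second-order cone program. All variables except $c$ are then bounded, so the minimum is attained.

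Replacing $(f,\lambda^*,S,\beta_k,\rho_k,q^k)$ by $\mu$ times these quantities leaves $x^*$, $y^k$ and $\mathcal E_t$ unchanged and reduces the problem to $\mu=1$. **Algorithm 3.1, the lemmas, and all proofs up to Theorem 4.1 use the normalization $\mu=1$.**

Set $h=f-\frac12\|\cdot\|^2$, which is closed and convex, and $M_k=\tilde\beta_kA^\top A+\tilde\rho_kK$. Then (3) is equivalent to

$$p^k:=q^k-M_ky^k\in\partial h(y^k).\tag{8}$$

A KKT point satisfies $p^*:=-x^*-A^\top\lambda^*\in\partial h(x^*)$. With $h^*$ the conjugate of $h$, the functions

$$\Phi(y)=h(y)-h(x^*)-\langle p^*,y-x^*\rangle,\qquad\Psi(p)=h^*(p)-h^*(p^*)-\langle p-p^*,x^*\rangle$$

are convex and nonnegative. The Fenchel–Young inequality gives

$$\Phi(y)+\Psi(p)\ge\langle p-p^*,y-x^*\rangle,\quad\text{with equality if }p\in\partial h(y).\tag{9}$$

Expanding the squares also gives

$$\operatorname{Gap}(y)=\Phi(y)+\tfrac12\|y-x^*\|^2.\tag{10}$$

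## 3 An optimal proximal ALM and its exact convergence rate

We state the method and bound its error, then prove the matching lower bound, and finally evaluate $\mathcal E_t$.

**Algorithm 3.1**

*Step 1.* Take admissible weights. Set $z^0=A^\top b$, $\lambda^0=0$ and $\bar y^0=\bar p^0=0$. Throughout, let $x^k=z^k-A^\top(Az^k-b)$. Perform Steps 2 and 3 for $k=1,\dots,t$, except that all iterates stay unchanged when $\alpha_k=0$. Output $x^t$.

*Step 2.* Put $r=Q_k/\alpha_k$, $\kappa=\max\{1,r\}$, $\kappa'=\max\{1,1/r\}$, $s_k=\tilde\rho_k/r$ and

$$F_k(y)=\tilde\rho_kK(y-z^{k-1})+\tilde\beta_kA^\top(Ay-b).$$

Compute $y^k$ and $p^k$ from (3) and (8) with

$$q^k=\bar p^{k-1}+M_k\bar y^{k-1}-\frac1{\kappa'}\big(\bar p^{k-1}+x^{k-1}+A^\top\lambda^{k-1}\big)-\frac1\kappa F_k(\bar y^{k-1}).\tag{11}$$

*Step 3.* Update

$$\begin{aligned}
\hat y^k&=\bar y^{k-1}+\kappa(y^k-\bar y^{k-1}),&\hat p^k&=\bar p^{k-1}+\kappa'(p^k-\bar p^{k-1}),\\
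\bar y^k&=\bar y^{k-1}+\frac{\alpha_k}{W_k}(\hat y^k-\bar y^{k-1}),&\bar p^k&=\bar p^{k-1}+\frac{\alpha_k}{W_k}(\hat p^k-\bar p^{k-1}),\\
z^k&=z^{k-1}+\frac{\alpha_k(1+s_k)}{2B_k}(\hat y^k-z^{k-1}),\quad&\lambda^k&=\lambda^{k-1}+\frac{\alpha_k}{2c}(A\hat y^k-b).
\end{aligned}$$

**Remark 3.1** If $\alpha_k>0$, then $Q_k>0$ and $c>0$, so the steps are well defined. The affine map $F_k$ has linear part $M_k$, and $\kappa/r=\kappa'$. Hence (8) and (11) give

$$\hat p^k+x^{k-1}+A^\top\lambda^{k-1}+\frac1rF_k(\hat y^k)=0.\tag{12}$$

The extrapolated pair thus imitates a subproblem with matrix $M_k/r$ in place of $M_k$.

Let $\Gamma_k=W_k(\Phi(\bar y^k)+\Psi(\bar p^k))$, with $\Gamma_k=0$ if $W_k=0$.

**Lemma 3.1** *Every $\Gamma_k$ is finite, and if $\alpha_k>0$, then*

$$\Gamma_k-\Gamma_{k-1}\le\alpha_k\langle\hat p^k-p^*,\hat y^k-x^*\rangle.\tag{13}$$

*Proof* If $W_{k-1}=0$, then (5) and (6) force $P_k=Q_k=\alpha_k$. So $r=1$, $\bar y^k=\hat y^k=y^k$ and $\bar p^k=\hat p^k=p^k$, and (13) is the equality case of (9).

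Now let $W_{k-1}>0$, and assume by induction that $\Gamma_{k-1}$ is finite. Since $\alpha_kr=Q_k\le W_k$ and $\alpha_k/r\le P_k\le W_k$, the point $\bar y^k$ is a convex combination of $\bar y^{k-1}$ and $y^k$, with weight $\kappa\alpha_k/W_k$ on $y^k$. The same holds for $\bar p^k$ with $\kappa'$. If $r\ge1$, convexity yields

$$\Gamma_k-\Gamma_{k-1}\le\alpha_k\Big[\kappa\big(\Phi(y^k)+\Psi(p^k)\big)-(\kappa-1)\big(\Phi(\bar y^{k-1})+\Psi(p^k)\big)\Big].$$

If $r<1$, it yields

$$\Gamma_k-\Gamma_{k-1}\le\alpha_k\Big[\kappa'\big(\Phi(y^k)+\Psi(p^k)\big)-(\kappa'-1)\big(\Phi(y^k)+\Psi(\bar p^{k-1})\big)\Big].$$

In either case, apply the equality in (9) to the first term and the inequality to the second. This gives (13). □

**Lemma 3.2** *The sequence $E_k=\Gamma_k+B_k\|z^k-x^*\|_K^2+c\|\lambda^k-\lambda^*\|^2$ is nonincreasing.*

*Proof* We may assume $\alpha:=\alpha_k>0$. Write

$$s=s_k,\quad w=z^{k-1}-x^*,\quad d=\hat y^k-z^{k-1},\quad v=A\hat y^k-b,\quad\ell=\lambda^{k-1}-\lambda^*.$$

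Since $x^{k-1}-x^*=Kw$, identity (12) becomes $\hat p^k-p^*=-K(w+sd)-A^\top(\ell+\tilde\beta_kv/r)$. Therefore

$$\langle\hat p^k-p^*,\hat y^k-x^*\rangle=-\|w\|_K^2-(1+s)\langle Kw,d\rangle-s\|d\|_K^2-\langle\ell,v\rangle-\frac{\tilde\beta_k}r\|v\|^2 .$$

Step 3 gives

$$B_k\|z^k-x^*\|_K^2-B_{k-1}\|w\|_K^2=\alpha\|w\|_K^2+\alpha(1+s)\langle Kw,d\rangle+\frac{\alpha^2(1+s)^2}{4B_k}\|d\|_K^2,$$

$$c\|\lambda^k-\lambda^*\|^2-c\|\ell\|^2=\alpha\langle\ell,v\rangle+\frac{\alpha^2}{4c}\|v\|^2 .$$

Combining these identities with (13), we obtain

$$E_k-E_{k-1}\le\frac{\alpha s}{4B_k}\Big(\alpha s+\frac\alpha s+2\alpha-4B_k\Big)\|d\|_K^2+\frac{\alpha}{4cr}\big(Q_k-4c\tilde\beta_k\big)\|v\|^2 .$$

Here $\alpha s\le\tilde\rho_kP_k$, $\alpha/s=Q_k/\tilde\rho_k$ and $4B_k-2\alpha=2(B_k+B_{k-1})$. By (6), both terms are nonpositive. □

**Theorem 3.1** *Let $\|A\|\le1$ and $f\in\mathcal F(R,S)$. For admissible weights with $B_t>0$, Algorithm 3.1 satisfies*

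$$\|x^t-x^*\|^2\le\frac{aR^2+c\mu^2S^2}{B_t}.$$

*In particular, optimal weights in (7) give $\|x^t-x^*\|\le\mathcal E_t$.*

*Proof* We have $x^t-x^*=K(z^t-x^*)$ and $K^2\preceq K\preceq I$. Hence $B_t\|x^t-x^*\|^2\le E_t\le E_0\le aR^2+cS^2$. □

The hard instances are built from the multipliers of (7), which the next lemma supplies.

**Lemma 3.3** *Let $0\le V<\mathcal E_t^2$. There are nonnegative numbers $\xi_k,\eta_k,\gamma_k,\delta_k$ $(1\le k\le t)$ such that*

$$V+\sum_k\xi_k^2\le R^2,\qquad\sum_k\eta_k^2\le S^2,\tag{14}$$

*and, with $\chi_k=V+\sum_{j>k}(\gamma_j+\delta_j+\xi_j^2)$,*

$$\gamma_ku(1-v)+\delta_kv(1-u)+\frac{\xi_k^2(\tilde\rho_ku-v)^2}{4\tilde\rho_k}+\frac{\eta_k^2v^2}{4\tilde\beta_k}\ge\chi_kuv\qquad\text{for all }u,v\in[0,1].\tag{15}$$

*Proof* Let $\mathcal C$ be the closed convex cone of nonnegative weights satisfying (5). Let $\mathcal C_1$ be its compact section on which the weights sum to one. Write (6) as $4t$ linear forms being nonpositive, and add the form $L_0=aR^2+cS^2-VB_t$.

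These $4t+1$ forms are never all nonpositive on $\mathcal C_1$. At such a point, $B_t>0$ would contradict $V<\mathcal E_t^2$, while $B_t=0$ would force $c=1$ and $L_0=S^2>0$. The image of $\mathcal C_1$ can therefore be strictly separated from the nonpositive orthant, so some nonnegative combination of the forms is positive on $\mathcal C_1$. Evaluating it at the point $c=1$ shows that $L_0$ has a positive coefficient. After normalizing and naming the other coefficients, we have on $\mathcal C$

$$L_0+\sum_k\Big[\gamma_k(P_k-W_k)+\delta_k(Q_k-W_k)+\eta_k^2\Big(\frac{Q_k}{4\tilde\beta_k}-c\Big)+\frac{\xi_k^2}4\Big(\tilde\rho_kP_k+\frac{Q_k}{\tilde\rho_k}-2B_k-2B_{k-1}\Big)\Big]\ge0 .$$

Taking $a$, and then $c$, as the only nonzero weight gives (14). Taking $(P_k,Q_k,\alpha_k)=(u^2,v^2,uv)$ with all other weights zero, and using $u^2\le u$ and $v^2\le v$, gives (15). □

**Theorem 3.2** *Let $AA^\top=I$ and $\min\{m,n-m\}\ge3t+2$, and let $b$ be arbitrary. Then*

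$$\min_{t\text{-step methods}}\ \sup_{f\in\mathcal F(R,S)}\|x^{\rm out}-x^*\|=\mathcal E_t .$$

*The lower bound already holds when $f-\frac1{2\mu}\|\cdot\|^2$ is a maximum of $t+1$ affine functions.*

*Proof* Theorem 3.1 gives the upper bound. For the lower bound, translate by the feasible point $A^\top b$, so that $b=0$. Fix a method, a number $0\le V<\mathcal E_t^2$ and the numbers of Lemma 3.3. We first answer the queries and then find a function that agrees with all the answers.

*The invariant.* In round $k$ we choose unit vectors $e_k\in\ker A$ and $e_k'\in\operatorname{range}A^\top$, orthogonal to all earlier ones. We also choose a point $y^k$ and a number $\varphi_k$, and set

$$p^k=q^k-M_ky^k,\qquad\psi_k=\langle p^k,y^k\rangle-\varphi_k .$$

The method receives $y^k$ and the value $\varphi_k+\frac12\|y^k\|^2$. Define

$$X^k=\sum_{j\le k}\xi_je_j,\quad Y^k=-X^k-\sum_{j\le k}\eta_je_j',\quad\bar\varphi_k=\sum_{j\le k}\gamma_j,\quad\bar\psi_k=-\chi_0+\sum_{j\le k}\delta_j .$$

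Since $\langle Y^k,X^k\rangle=-\sum_{j\le k}\xi_j^2$, we have

$$\bar\varphi_k+\bar\psi_k=\langle Y^k,X^k\rangle-\chi_k.\tag{16}$$

We maintain the following inequalities for $1\le i,j\le k$:

$$\varphi_i+\psi_j\ge\langle p^j,y^i\rangle,\qquad\varphi_i+\bar\psi_k\ge\langle Y^k,y^i\rangle,\qquad\bar\varphi_k+\psi_j\ge\langle p^j,X^k\rangle.\tag{17}$$

They are vacuous for $k=0$.

*One round.* Suppose that (17) holds for $k-1$ and that the method submits $q^k$. Choose $e_k$ and $e_k'$ orthogonal also to $q^k$ and to all $y^i,p^i$ with $i<k$. The dimension assumption permits this. Within this round, let the index $0$ stand for

$$(y^0,p^0,\varphi_0,\psi_0)=(X^k,Y^k,\bar\varphi_k,\bar\psi_k),$$

and put $\Delta_{ij}=\varphi_i+\psi_j-\langle p^j,y^i\rangle$ for $0\le i,j<k$. By (16), (17) and orthogonality,

$$\Delta_{ij}\ge0,\quad\Delta_{0j}\ge\gamma_k,\quad\Delta_{i0}\ge\delta_k\quad(i,j\ge1),\qquad\Delta_{00}=-\chi_k.\tag{18}$$

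Write $p(y)=q^k-M_ky$ and consider the strongly convex function

$$T(y)=\max_{0\le j<k}\{\langle p^j,y\rangle-\psi_j\}+\max_{0\le i<k}\{\langle p(y),y^i\rangle-\varphi_i\}-\langle p(y),y\rangle .$$

We claim that $\min T\le0$. Replace the two maxima by averages with probability vectors $\nu$ and $\omega$, respectively. The resulting expression is convex in $y$ and jointly affine in $(\omega,\nu)$, which ranges over a compact convex set. By the minimax theorem, it suffices to show that its minimum in $y$ is nonpositive for each $(\omega,\nu)$.

With $y_\omega=\sum_i\omega_iy^i$ and $p_\nu=\sum_j\nu_jp^j$, the expression equals

$$\langle p(y)-p_\nu,\,y_\omega-y\rangle-\sum_{i,j}\omega_i\nu_j\Delta_{ij}.$$

Its minimum in $y$ is

$$-\tfrac14\|w\|^2_{M_k^{-1}}-\sum_{i,j}\omega_i\nu_j\Delta_{ij},\qquad w=q^k-M_ky_\omega-p_\nu.\tag{19}$$

Put $u=\omega_0$ and $v=\nu_0$. The vectors $e_k,e_k'$ are orthonormal eigenvectors of $M_k$ with eigenvalues $\tilde\rho_k,\tilde\beta_k$. Moreover, $\langle w,e_k\rangle=-\xi_k(\tilde\rho_ku-v)$ and $\langle w,e_k'\rangle=\eta_kv$. Together with (18), this gives

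$$\tfrac14\|w\|_{M_k^{-1}}^2\ge\frac{\xi_k^2(\tilde\rho_ku-v)^2}{4\tilde\rho_k}+\frac{\eta_k^2v^2}{4\tilde\beta_k},\qquad\sum_{i,j}\omega_i\nu_j\Delta_{ij}\ge\gamma_ku(1-v)+\delta_kv(1-u)-\chi_kuv .$$

So (19) is nonpositive by (15), and the claim follows.

Let $y^k$ minimize $T$, and let $\varphi_k$ be the first maximum in $T(y^k)$. Since $T(y^k)\le0$, the number $\psi_k$ is at least the second maximum. These facts, the definition of $\psi_k$ and (18) give (17) for $k$.

*The function.* After the method outputs $x^{\rm out}$, choose a unit vector $e\in\ker A$ orthogonal to $x^{\rm out}$ and to all $y^i,p^i,e_i$ with $1\le i\le t$. Set

$$x^*=X^t+\sqrt V\,e,\qquad p^*=Y^t-\sqrt V\,e,\qquad\lambda^*=A\sum_j\eta_je_j',$$

$$h(x)=\max\Big\{\max_{1\le j\le t}\big(\langle p^j,x\rangle-\psi_j\big),\ \langle p^*,x\rangle-\bar\psi_t\Big\},\qquad f=h+\tfrac12\|\cdot\|^2 .$$

By (17), $h(y^i)=\varphi_i$ and $p^i\in\partial h(y^i)$. By (8), all the answers are therefore correct for $f$.

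Since $\chi_t=V$, identity (16) shows that the last affine function takes the value $\bar\varphi_t$ at $x^*$. By (17), the others are no larger there. Hence $p^*\in\partial h(x^*)$, and so $-A^\top\lambda^*=p^*+x^*\in\partial f(x^*)$. Also $Ax^*=0$, and (14) gives $f\in\mathcal F(R,S)$. Finally,

$$\|x^{\rm out}-x^*\|\ge|\langle x^{\rm out}-x^*,e\rangle|=\sqrt V .$$

Letting $V\uparrow\mathcal E_t^2$ finishes the proof. □

For schedules that do not grow too fast, $\mathcal E_t$ has a simple asymptotic form. Define

$$g_k=\sqrt{\tilde\beta_k}\,\min\Big\{1,\frac2{\sqrt{\tilde\rho_k}}\Big\},\qquad\Sigma_t=\sum_{k=1}^tg_k .$$

**Theorem 3.3** *Let $\beta_k,\rho_k\ge0$ and $\tilde\beta_t^{1/2}=o(\Sigma_t)$. For fixed $\mu,R,S$, we have $\mathcal E_t\sim\mu S/\Sigma_t$ as $t\to\infty$.*

*Proof* The hypothesis implies $\Sigma_t\to\infty$ and $\max_{k\le t}g_k=o(\Sigma_t)$. Hence $N_t:=(\sum_{k\le t}g_k^2)^{1/2}=o(\Sigma_t)$.

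For admissible weights, (6) gives $P_k\le\min\{1,4/\tilde\rho_k\}B_k$ and $Q_k\le4c\tilde\beta_k$. By (5), $B_k-B_{k-1}\le2g_k\sqrt{cB_k}$, and therefore

$$\sqrt{B_k}\le\sqrt c\,g_k+\sqrt{B_{k-1}+cg_k^2}.$$

Induction and the triangle inequality in $\mathcal R^2$ give

$$\sqrt{B_t}\le\sqrt a+\sqrt c\,(\Sigma_t+N_t).\tag{20}$$

The Cauchy–Schwarz inequality now yields $\mathcal E_t^{-2}\le R^{-2}+(\Sigma_t+N_t)^2/S^2$. Thus $\liminf\Sigma_t\mathcal E_t\ge S$.

Conversely, fix $\varepsilon\in(0,1)$. Take $a=\varepsilon$, $c=1$ and $\alpha_1=P_1=Q_1=\varepsilon/\tilde\rho_1$. For $k\ge2$, take

$$P_k=(1-\varepsilon^2)\min\Big\{1,\frac4{\tilde\rho_k}\Big\}W_{k-1},\qquad Q_k=\min\{4\tilde\beta_k,\varepsilon^2W_{k-1}\},\qquad\alpha_k=\sqrt{P_kQ_k}.\tag{21}$$

These weights are admissible because $\tilde\beta_k,\tilde\rho_k\ge1$. Let $w_k=\sqrt{W_k}$ and $\vartheta=\sqrt{1-\varepsilon}$. Since $\alpha_k\le\varepsilon W_{k-1}$,

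$$w_k-w_{k-1}\ge\frac{\alpha_k}{2\sqrt{1+\varepsilon}\,w_{k-1}}=\vartheta g_k\min\Big\{1,\frac{\varepsilon w_{k-1}}{2\tilde\beta_k^{1/2}}\Big\}.$$

As $\tilde\beta_k^{1/2}=o(\Sigma_{k-1})$, for all large $k$ we get

$$\frac{w_k-w_{k-1}}{g_k}\ge\min\Big\{\vartheta,\frac{2w_{k-1}}{\Sigma_{k-1}}\Big\}.$$

This implies $w_k/\Sigma_k\ge\min\{\vartheta,w_{k-1}/\Sigma_{k-1}\}$, so $l:=\liminf w_k/\Sigma_k$ is positive. The Stolz–Cesàro inequality gives $l\ge\min\{\vartheta,2l\}$, whence $l\ge\vartheta$. Consequently

$$\limsup\Sigma_t^2\mathcal E_t^2\le\frac{\varepsilon R^2+S^2}{1-\varepsilon},$$

and we let $\varepsilon\to0$. □

**Corollary 3.1** *Let $\beta_k=\beta\ge0$ and $\rho_k=\rho\ge0$ for all $k$. Then*

$$\lim_{t\to\infty}t\,\mathcal E_t=\mu S\,\frac{\max\{2,\sqrt{1+\mu\rho}\}}{2\sqrt{1+\mu\beta}}.\tag{22}$$

*Moreover, Algorithm 3.1 with the weights (21) satisfies*

$$\operatorname{Gap}(\bar y^t)+|f(\bar y^t)-f(x^*)|+\|A\bar y^t-b\|=\mathcal O(1/t^2),$$

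*uniformly over $\|A\|\le1$ and $f\in\mathcal F(R,S)$.*

*Proof* Formula (22) is a special case of Theorem 3.3. Its proof and (20) show that $W_k=\Theta(k^2)$. Hence $Q_k$ is eventually constant, and both $\alpha_k$ and $s_k$ are $\Theta(k)$.

By Lemma 3.2, $\lambda^k$ is bounded, $\Phi(\bar y^k)=\mathcal O(k^{-2})$ and $\|z^k-x^*\|_K=\mathcal O(k^{-1})$. Step 3 gives $W_t\bar y^t=\sum_{k\le t}\alpha_k\hat y^k$, so $A\bar y^t-b=2c\lambda^t/W_t=\mathcal O(t^{-2})$. It also gives

$$\alpha_k\|\hat y^k-x^*\|_K\le\alpha_k\|z^{k-1}-x^*\|_K+\frac{2B_k}{1+s_k}\|z^k-z^{k-1}\|_K=\mathcal O(1).$$

Summing and dividing by $W_t$, we get $\|\bar y^t-x^*\|_K=\mathcal O(1/t)$. Therefore

$$\|\bar y^t-x^*\|^2=\|\bar y^t-x^*\|_K^2+\|A\bar y^t-b\|^2=\mathcal O(t^{-2}).$$

Now (10) bounds the gap, and $|f(\bar y^t)-f(x^*)|\le\operatorname{Gap}(\bar y^t)+S\|A\bar y^t-b\|$. □

**Remark 3.2** By (4), (22) and Theorem 3.2, the dimension-free order $1/t^2$ for the gap is optimal with constant parameters. For a fixed effective penalty, a proximal weight $0\le\rho\le3/\mu$ leaves the limit (22) unchanged, while any larger weight increases it. For linearized steps, where $\beta=\rho=\tau$, the limit equals $\mu S/2$ if $\tau\ge3/\mu$ and is strictly larger otherwise. In the minimax sense, then, the proximal parameter of a linearized method can be too small.

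When the schedule may be chosen, linearized steps admit a closed formula for every $t$.

**Corollary 3.2** *The minimum of $\mathcal E_t$ over all schedules with $\beta_k=\rho_k$ is*

$$\Big(\frac1{R^2}+\frac{4t^2}{\mu^2S^2}\Big)^{-1/2}.$$

*Proof* For admissible weights, put $d_\pm=\sqrt{B_k}\pm\sqrt{B_{k-1}}$ and $Q'=Q_k/\tilde\rho_k\le4c$. Conditions (5) and (6) give $d_-^2d_+^2\le Q'(d_-^2+d_+^2-Q')$. This says $(Q'-d_-^2)(Q'-d_+^2)\le0$, so $d_-^2\le Q'\le4c$. Hence $\sqrt{B_t}\le\sqrt a+2t\sqrt c$, and the Cauchy–Schwarz inequality gives the lower bound.

For any $\zeta\ge0$, the choice

$$a=\zeta^2,\qquad c=\tfrac14,\qquad\alpha_k=P_k=Q_k=\tilde\beta_k=\tilde\rho_k=2\zeta+2k-1\tag{23}$$

is admissible, with $B_k=(\zeta+k)^2$. The value $\zeta=S^2/(4tR^2)$ attains the bound. □

## 4 Application in compressive sensing

In Problem (2) the objective is known, and the main cost lies in products with $A$ and $A^\top$. Theorem 3.2 does not cover this model, so we treat it separately. We then compare the result with PALM-IPR.

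**Algorithm 4.1**

*Step 1.* Set $x^0=0$ and $\lambda^0=0$.

*Step 2.* For $k=1,2,\dots$, compute

$$\begin{aligned}
y^k&=\arg\min_y\Big\{f(y)+\langle\lambda^{k-1},Ay\rangle+\frac{k-1}\mu\|y-x^{k-1}\|^2\Big\},\\
\lambda^k&=\lambda^{k-1}+\frac{2(2k-1)}\mu(Ay^k-b),\\
x^k&=x^{k-1}+\frac{2k-1}k\big(y^k-A^\top(Ay^k-b)-x^{k-1}\big).
\end{aligned}$$

For Problem (2), with $\operatorname{shrink}(w,\mu)=\operatorname{sign}(w)\max\{|w|-\mu,0\}$ taken componentwise,

$$y^k=\frac1{2k-1}\operatorname{shrink}\big(2(k-1)x^{k-1}-\mu A^\top\lambda^{k-1},\ \mu\big).$$

If $A^\top\lambda^k$ is stored in place of $\lambda^k$, then $y^{t+1}$ requires at most $2t$ matrix-vector products.

**Theorem 4.1** *Let $\|A\|\le1$, and let $f$ be closed, proper and $1/\mu$-strongly convex with a KKT point $(x^*,\lambda^*)$. For every $t\ge0$, Algorithm 4.1 satisfies*

$$\|y^{t+1}-x^*\|\le\frac{\mu\|\lambda^*\|}{2t+1}.$$

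*Proof* Run Algorithm 3.1 with (23) and $\zeta=0$. Then $r=1$, $H_k=2(k-1)I$, and (11) becomes $q^k=2(k-1)x^{k-1}-A^\top\lambda^{k-1}$. The iterates are those of Algorithm 4.1, in which $x^0$ has no effect. Lemma 3.2 gives

$$4t^2\|z^t-x^*\|_K^2+\|\lambda^t-\lambda^*\|^2\le\|\lambda^*\|^2 .$$

The map $q\mapsto\arg\min_y\{f(y)+t\|y\|^2-\langle q,y\rangle\}$ is $1/(2t+1)$-Lipschitz. It sends $q^{t+1}$ to $y^{t+1}$, and it sends $q^*=2tx^*-A^\top\lambda^*$ to $x^*$. Furthermore,

$$q^{t+1}-q^*=\begin{bmatrix}K^{1/2}&-A^\top\end{bmatrix}\begin{bmatrix}2tK^{1/2}(z^t-x^*)\\ \lambda^t-\lambda^*\end{bmatrix}.$$

The first factor has norm one because $K+A^\top A=I$. Hence $\|q^{t+1}-q^*\|\le\|\lambda^*\|$, and the claim follows. □

The factor $1/(2t+1)$ is the Chebyshev constant from the theory of linear equations [9]. When $AA^\top=I$, the minimum-norm solution of $Ax=b$ takes a single product. The next theorem shows that the $\ell_1$ term restores the full difficulty of an ill-conditioned system.

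**Theorem 4.2** *Let $t\ge1$, $\mu>0$ and $\varepsilon\in(0,1)$. There exist $m,n$, $b\in\mathcal R^m$ and $S>0$ with the following property. Consider any deterministic algorithm that accesses $A$ through at most $2t$ products with $A$ or $A^\top$, in any order. Then there is a matrix $A\in\mathcal R^{m\times n}$ with $AA^\top=I$ for which Problem (2) has a KKT point satisfying*

$$\|\lambda^*\|\le S,\qquad\|x^{\rm out}-x^*\|\ge(1-\varepsilon)\frac{\mu S}{2t+1}.$$

*Proof* *The matrices.* Put $\sigma_k=1$ for $k<t$ and $\sigma_t=\sqrt2$. Define lower bidiagonal matrices $J,J'$ of order $t+1$ by

$$J_{kk}=\frac12\sqrt{\frac{2k+1}{2k-1}},\quad J_{k+1,k}=-\frac{\sigma_k}2\sqrt{\frac{2k-1}{2k+1}},\quad J'_{kk}=\frac12,\quad J'_{k+1,k}=\frac{\sigma_k}2\qquad(1\le k\le t),$$

with $J_{t+1,t+1}=(2t+1)^{-1/2}$ and $J'_{t+1,t+1}=0$. Each row of $[J\ J']$ has norm one, and rows $k$ and $k+1$ have inner product $-\sigma_k/4+\sigma_k/4=0$. Thus $JJ^\top+J'J'^\top=I$. Define $\bar x,\bar\ell\in\mathcal R^{t+1}$ by

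$$\bar x_k=\frac2{\sqrt{4k^2-1}}\ \ (k\le t),\qquad\bar x_{t+1}=\sqrt{\frac2{2t+1}},\qquad\bar\ell=(2,\dots,2,\sqrt2)^\top .$$

With $\mathbf e_1$ the first coordinate vector, substitution gives

$$J\bar x=\mathbf e_1,\qquad J^\top\bar\ell=\bar x,\qquad\bar x_{t+1}=\frac{\|\bar\ell\|}{2t+1}.\tag{24}$$

Let $m=3t+2$. Choose $L$ so large that

$$S:=\frac L\mu\|\bar\ell\|+\sqrt m\,\|J^{-1}\|\quad\text{satisfies}\quad L\|\bar\ell\|\ge(1-\varepsilon)\mu S .$$

Choose an integer $N\ge S^2$, and let $Z=N^{-1/2}[I_m\ \cdots\ I_m]$ with $N$ blocks. Fix a unit vector $u_1\in\mathcal R^m$ and put $b=Lu_1$. For matrices $U,V,V'\in\mathcal R^{m\times(t+1)}$, each with orthonormal columns $u_k$, $v_k$, $v_k'$, set

$$A=\big[\,UJV^\top\quad UJ'V'^\top Z\quad I_m-UU^\top\,\big].$$

Then $n=(N+2)m$ and $AA^\top=I$.

*The solution.* Let $w\in\mathcal R^m$ minimize $\|w\|_1+\frac1{2\mu}\|w\|^2$ subject to $JV^\top w=L\mathbf e_1$. Then $V^\top w=L\bar x$. There are $\ell\in\mathcal R^{t+1}$ and a subgradient $s$ of $\|\cdot\|_1$ at $w$ such that

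$$s+w/\mu=VJ^\top\ell .$$

Multiplying by $V^\top$ and using (24), we get $\ell=(L/\mu)\bar\ell+J^{-\top}V^\top s$. Since $\|s\|\le\sqrt m$, it follows that $\|\ell\|\le S$.

Put $x^*=(w,0,0)$ and $\lambda^*=-U\ell$. Then $Ax^*=b$ and

$$-A^\top\lambda^*=\big(s+w/\mu,\ Z^\top V'J'^\top\ell,\ 0\big).$$

The entries of the middle block have absolute value at most $S/\sqrt N\le1$. So $(x^*,\lambda^*)$ is a KKT point of (2), and $\|\lambda^*\|\le S$.

*The choice of $U,V,V'$.* Number the items

$$u_1,\ (v_1,v_1'),\ u_2,\ (v_2,v_2'),\ \dots,\ u_{t+1},\ (v_{t+1},v_{t+1}')$$

from $0$ to $2t+1$. We may assume that exactly $2t$ queries are made. For $1\le j\le2t$, choose item $j$ after seeing query $j$, and choose the last item after seeing the output. Each new column is a unit vector orthogonal to the earlier columns of its own matrix. For every query seen so far we also require the following:

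- for a product $A^\top\lambda$, new columns of $U$ are orthogonal to $\lambda$;
- for a product $A(x_1,x_2,x_3)$, new columns of $V$, $V'$ and $U$ are orthogonal to $x_1$, $Zx_2$ and $x_3$, respectively.

Finally, $v_{t+1}$ must be orthogonal to the first block of $x^{\rm out}$. Each column is subject to at most $3t+1$ linear conditions, so these choices are possible.

Query $j$ has no component along items $j,j+1,\dots$, and the nonzero entries of $J,J'$ link only consecutive items. Its answer thus depends only on items $0,\dots,j$, so all the answers agree with the final matrix $A$. By (24),

$$\|x^{\rm out}-x^*\|\ge|\langle v_{t+1},w\rangle|=L\bar x_{t+1}=\frac{L\|\bar\ell\|}{2t+1}\ge(1-\varepsilon)\frac{\mu S}{2t+1}.\qquad\square$$

We finish by measuring how far PALM-IPR is from these limits. It uses a sequence with $\theta_0=1$, $\theta_k\le2/(k+2)$ and $\theta_k\sim2/k$. With the parameters of [1, Problem 4.2] and $\|A\|=1$, its iteration is

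$$\begin{aligned}
z^{k+1}&=\arg\min_z\Big\{f(z)+\langle\lambda^k,Az\rangle+\frac1{2\theta_k}\|Az-b\|^2+\frac1{2\theta_k}\|z-z^k\|^2_{4I-A^\top A}\Big\},\\
x^{k+1}&=(1-\theta_k)x^k+\theta_kz^{k+1},\qquad\lambda^{k+1}=\lambda^k+\frac\gamma{\theta_k}(Az^{k+1}-b).
\end{aligned}$$

**Example 4.1** In Problem (2), take $A=(3/5,\ 4/5)$ and $b=\mu$. A KKT point is $x^*=\mu(11/25,\ 23/25)^\top$, $\lambda^*=-12/5$. The unit vector $w=(4/5,\ -3/5)^\top$ spans $\ker A$. Start from $x^0=z^0=A^\top b=x^*+(\mu/5)w$ and from the exact multiplier $\lambda^0=\lambda^*$.

The segment from $x^*$ to $z^0$ is feasible and lies in the open positive orthant, where $f$ is quadratic. The optimality condition of the subproblem shows by induction that, for any $\gamma$,

$$\lambda^k=\lambda^*,\qquad z^k=x^*+d_kw,\qquad d_0=\frac\mu5,\qquad d_{k+1}=\frac{d_k}{1+\theta_k/(4\mu)} .$$

The point $x^t$ is a convex combination of $z^0,\dots,z^t$, and $\sum_{k<t}\theta_k\le2\ln(t+1)$. Hence

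$$\|x^t-x^*\|\ge d_t\ge\frac\mu5(t+1)^{-1/(2\mu)},\qquad\operatorname{Gap}(x^t)\ge\frac\mu{50}(t+1)^{-1/\mu}.$$

The gap is not $\mathcal O(1/t^2)$ for any $\mu>1/2$. For the value $\mu=500$ used in [1], the recovery error decays no faster than $t^{-1/1000}$.

**Remark 4.1** These parameters satisfy Assumption 3.1 of [1], so Theorem 3.1 of [1] needs a further hypothesis. The summation in its proof requires a condition such as $D_{k+1}\preceq D_k$ on the matrices in that assumption, and here $D_k$ grows like $k^2$.

The subproblems themselves allow a much better rate. They have $\beta_k=\rho_k=4/\theta_{k-1}$, for which Theorem 3.3 gives $\mathcal E_t\sim\mu S/(2t)$. If $D_k$ is instead a fixed nonnegative multiple of $I$, then $\beta_k\sim k/2$ and $\rho_k\to0$. In that case [1] and (4) give a squared recovery error of $\mathcal O(t^{-2})$, while Theorem 3.3 shows that the best guarantee with the same subproblems is

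$$\mathcal E_t^2\sim\frac{9\mu S^2}{2t^3}.$$

## 5 Conclusions

For strongly convex objectives and constraint matrices with orthonormal rows and large enough rank and nullity, we have found the exact minimax recovery error of deterministic methods built on the subproblems (3). A constant penalty and a constant proximal term are compatible with the rate $\mathcal O(1/t^2)$, and a nonnegative proximal weight affects the leading constant of the recovery error only beyond $3/\mu$. For the sensing model (2), a soft-thresholding iteration attains the optimal dimension-free factor $1/(2t+1)$.

The lower bounds are worst-case statements. The matrices in Theorem 4.2 are not claimed to have a restricted isometry property, and faster convergence may be possible under such assumptions. We have not treated randomized methods, or proximal matrices other than combinations of $I$ and $A^\top A$.
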